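# Pointwise Criteria for Implicit Multifunctions Fail after an Arbitrarily Small Renorming of Any Infinite-Dimensional Range Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two criteria for the metric regularity of a closed multifunction $\Phi:X\rightrightarrows Y$ between Banach spaces. One bounds from below the Clarke coderivative at the almost nearest points of each value $\Phi(x)$. The other bounds from below the slope of $x\mapsto\operatorname{dist}(p,\Phi(x))$. Every infinite-dimensional $Y$ has equivalent norms, arbitrarily close to the given one, for which both criteria fail with $X=\mathbb R$. For these norms $Y$ also contains a nonempty proper closed set in which no outside point has a nearest point. On the other hand, both criteria are valid when $Y$ is a finite product of reflexive Kadec–Klee spaces with the maximum norm. Thus reflexivity is not sufficient and the Kadec–Klee property is not necessary. For $Y=L_q([0,1];E)$ with $1<q<\infty$ and $\dim E<\infty$, the criteria are valid exactly when $E$ is strictly convex.

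## 1. Introduction

Let $X,Y$ be Banach spaces and $P$ a parameter space. A multifunction $F:X\times P\rightrightarrows Y$ determines the implicit multifunction $G(p)=\{x:0\in F(x,p)\}$. The basic case is $F(x,p)=\Phi(x)-p$, where $\Phi$ has closed graph and $G=\Phi^{-1}$. One seeks infinitesimal conditions that give, near a point of the graph, the estimate
$$\operatorname{dist}(x,\Phi^{-1}(p))\le \sigma^{-1}\psi_p(x),\qquad \psi_p(x):=\operatorname{dist}(p,\Phi(x)).\tag{1}$$

Such estimates go back to Robinson [2]. Ledyaev and Zhu [3] obtained them from Fréchet coderivatives. Lee, Tam and Yen [4] used normal coderivatives in Asplund spaces, assuming inner semicompactness of the metric projection. Huy, Kim and Ninh [5] used Clarke coderivatives in general Banach spaces. A recurring difficulty is that the residual $\psi_p$ need not be lower semicontinuous (l.s.c.) when $\dim Y=\infty$. The general criteria of Ioffe [6], of Ngai, Tron and Théra [7], and of Cuong and Kruger [8] therefore work with its l.s.c. envelope or on the graph of $\Phi$.

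Yang and Xu [1] proposed a criterion that uses neither compactness nor an envelope. For each fixed $x$, it tests the Clarke coderivative only at the points of $\Phi(x)$ that are asymptotically nearest to $p$. Its metric counterpart tests the slope of $\psi_p$ itself. The proof in [1] needs a uniformity in $x$ that is not assumed (Remark 7), so one must ask in which spaces these criteria are true. Reflexive spaces are the natural candidates. There, if the graph is also convex, the residual is l.s.c. and attained, and both criteria follow from Ekeland's principle.

The question is tied to the existence of nearest points. Lau [9] proved that in a reflexive Kadec–Klee space a generic point has a nearest point in a given nonempty closed set, and Konyagin [10] proved the converse. Borwein and Fitzpatrick [11] asked whether, in any reflexive space, at least one outside point must have a nearest point. The question is repeated in [12], also for renormings of Hilbert space.

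We isolate a property of the norm under which both criteria fail with a single real unknown: they do not even imply local solvability (Theorem 6). Every infinite-dimensional Banach space acquires this property after an arbitrarily small renorming. On $\ell_2$ the new norm can be strictly convex and uniformly smooth (Theorem 8). The same construction answers the question of Borwein and Fitzpatrick negatively for a dense set of norms on every infinite-dimensional reflexive space. We then prove both criteria for finite maximum-norm products of reflexive Kadec–Klee spaces, which are usually not Kadec–Klee (Theorem 10).

Section 2 contains the definitions and lemmas. Section 3 contains the main results, whose consequences are collected in Corollary 12.

## 2. Preliminaries

All spaces are real. We write $B(x,r)$ for closed balls and $B_Y$, $S_Y$ for the unit ball and sphere, and we put $\operatorname{dist}(p,\emptyset)=\infty$. A norm is *Kadec–Klee* if $y_n\to y$ weakly and $\|y_n\|\to\|y\|$ imply $\|y_n-y\|\to0$. A multifunction is *closed* if its graph is closed.

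A vector $v$ belongs to the Clarke tangent cone of a closed set $Z$ at $z$ if, whenever $Z\ni z_n\to z$ and $s_n\downarrow0$, there are $v_n\to v$ with $z_n+s_nv_n\in Z$. The polar of this cone is $N_c(z;Z)$. The Clarke coderivative is
$$D_c^*\Phi(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N_c((x,y);\operatorname{gph}\Phi)\}.$$
For $\delta\ge0$ put
$$\Pi_\delta(p;A)=\{y\in A:\|y-p\|\le\operatorname{dist}(p,A)+\delta\},\qquad J_\delta(y)=\{y^*\in S_{Y^*}:\langle y^*,y\rangle\ge\|y\|-\delta\}.$$
At a pair $(x,p)$ with $0<\psi_p(x)<\infty$ we consider the conditions
$$\lim_{\delta\downarrow0}\ \inf\{\|x^*\|:x^*\in D_c^*\Phi(x,y)(y^*),\ y\in\Pi_\delta(p;\Phi(x)),\ y^*\in J_\delta(y-p)\}\ge\sigma,\tag{C}$$
$$\limsup_{u\to x}\frac{\psi_p(x)-\psi_p(u)}{\|u-x\|}\ge\sigma .\tag{S}$$
For small residuals, (C) is the hypothesis of [1, Corollary 11].

We say that criterion (C), respectively (S), is *valid in $Y$* if the following is true for every Banach space $X$, closed $\Phi:X\rightrightarrows Y$, $(x_0,p_0)\in\operatorname{gph}\Phi$ and $\sigma>0$. If the condition holds at all $(x,p)$ near $(x_0,p_0)$ with small positive residual, then (1) holds at all $(x,p)$ near $(x_0,p_0)$ with small residual.

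**Lemma 1** (Ekeland [13]). *Let $\varphi:X\to[0,\infty]$ be l.s.c., $\varphi(x_1)<\infty$ and $\sigma>0$. There is $\bar x$ such that $\varphi(\bar x)+\sigma\|\bar x-x_1\|\le\varphi(x_1)$ and $\varphi(x)+\sigma\|x-\bar x\|\ge\varphi(\bar x)$ for all $x$.*

**Lemma 2** (see [14]). *If a convex Lipschitz function $f$ attains its minimum over a closed set $Z$ at $z$, then $0\in\partial f(z)+N_c(z;Z)$.*

**Definition 3.** A Banach space $Y$ has *property (O)* if there is a nonzero linear subspace $V\subset Y^*$, not necessarily closed, with the following property. For every finite-dimensional subspace $M\subset V$ there are $c>0$ and a weak\* null sequence $(z_n)$ in $V\cap B_{Y^*}$ such that
$$\liminf_n\|v+z_n\|\ge\|v\|+c\qquad(v\in M).\tag{2}$$

This resembles octahedrality of the dual norm (see [15]). Here, however, $c$ may depend on $M$, which makes the property compatible with reflexivity.

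**Lemma 4.** *Assume (2), and let $u\in Y$ and $\rho\ge\|u\|$. For large $n$ there are $u_n\in Y$ with*
$$\langle v,u_n\rangle=\langle v,u\rangle\ \ (v\in M),\qquad\langle z_n,u_n\rangle=c\rho,\qquad\limsup_n\|u_n\|\le\rho .$$

*Proof.* The functions $(v,\lambda)\mapsto\|v+\lambda z_n\|$ are equi-Lipschitz on $M\times\mathbb R$. By (2), their lower limit is at least $\|v\|+c|\lambda|$. Compactness of the unit sphere of $M\times\mathbb R$ gives $\theta_n\to1$ such that, for large $n$,
$$\|v\|+c|\lambda|\le\theta_n\|v+\lambda z_n\|\qquad(v\in M,\ \lambda\in\mathbb R).$$
Thus $v+\lambda z_n\mapsto\langle v,u\rangle+\lambda c\rho$ is a well-defined functional of norm at most $\theta_n\rho$ on $M+\mathbb Rz_n$. By Helly's theorem it is evaluation at a vector of norm at most $\theta_n\rho+1/n$. ∎

The next lemma combines the Baire argument of Deville, Godefroy and Zizler [15] with the proof of Lau's theorem in [11]. Let $\mathcal L$ be the Banach space of bounded Lipschitz functions on $X$, with norm $\sup|h|+\operatorname{Lip}h$. Fix a nonempty closed set $Z\subset X\times Y$, a Lipschitz function $g_0:X\to[0,\infty)$ and an equivalent norm $|\cdot|$ on $Y$. For $(h,p)\in\mathcal L\times Y$ consider the problem
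$$\mathcal P(h,p):\qquad m(h,p)=\inf_{(x,y)\in Z}\big[g_0(x)+h(x)+|y-p|\big].$$
A *$\delta$-minimizer* is a point of $Z$ with objective value at most $m(h,p)+\delta$. The problem is *well posed* if every minimizing sequence has a convergent subsequence. We shall often use that the objective changes uniformly by at most $\|h'-h\|+|p'-p|$ when $(h,p)$ is replaced by $(h',p')$.

**Lemma 5.** *If $Y$ is reflexive and $|\cdot|$ is Kadec–Klee, then $\mathcal P(h,p)$ is well posed for a dense set of pairs $(h,p)$.*

*Proof.* For $\eta>0$ let $\mathcal X_\eta$ be the set of pairs such that, for some $\delta>0$, finitely many balls of radius $\eta$ cover the $x$-components of the $\delta$-minimizers. Define $\mathcal Y_\eta$ likewise with the $y$-components. These sets are open. For a pair in all the $\mathcal X_{1/n}\cap\mathcal Y_{1/n}$, minimizing sequences are totally bounded. By Baire's theorem it suffices to prove that $\mathcal X_\eta$ and $\mathcal Y_\eta$ are dense.

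Given $(h,p)$ and a small $\lambda>0$, take a $\lambda\eta/4$-minimizer $(x_1,y_1)$ and add $\lambda\min\{\|\cdot-x_1\|,\eta\}$ to $h$. Every $\lambda\eta/4$-minimizer of the new problem satisfies $\|x-x_1\|\le\eta/2$. So $\mathcal X_\eta$ is dense.

A Lipschitz function on a reflexive space has Fréchet subgradients at a dense set of points [11, 15]. Let $y^*$ be one for $m(h,\cdot)$ at $p$, so that $|y^*|\le1$. For a minimizing sequence $(x_n,y_n)$, the $y_n$ are bounded, and for $0<s<1$
$$m(h,p+s(y_n-p))\le m(h,p)-s|y_n-p|+o(1)\qquad(n\to\infty).$$
Compare this with the subgradient inequality, and let first $n\to\infty$ and then $s\downarrow0$. We obtain $|p-y_n|-\langle y^*,p-y_n\rangle\to0$. Along a subsequence $p-y_n\to u$ weakly, and
$$|u|\ge\langle y^*,u\rangle=\lim|p-y_n|\ge|u|.$$
This subsequence therefore converges in norm. Hence no minimizing sequence has $\eta$-separated $y$-components, and $(h,p)\in\mathcal Y_\eta$. ∎

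## 3. Implicit Multifunction Theorems and Counterexamples

**Theorem 6.** *Let $Y$ have property (O). There is a closed multifunction $\Phi:\mathbb R\rightrightarrows Y$ with the following properties.*

(a) *Whenever $0<\psi_p(t)<\infty$, there is $\delta>0$ such that $\psi_p(t+s)\le\psi_p(t)-s$ for $0\le s\le\delta$, and*
$$|x^*|\ge\|y^*\|\quad\text{for all }y\in\Pi_\delta(p;\Phi(t)),\ y^*\in Y^*,\ x^*\in D_c^*\Phi(t,y)(y^*).$$
*In particular (C) and (S) hold with $\sigma=1$ at every such pair.*

(b) *The range $A$ of $\Phi$ is closed, nonempty and different from $Y$. No point outside $A$ has a nearest point in $A$.*

(c) *There is $(t_0,p_0)\in\operatorname{gph}\Phi$ such that $\Phi^{-1}(p)=\emptyset$ for points $p$ arbitrarily close to $p_0$.*

*Proof.* The graph is built from polyhedra that expand at unit speed for a short time and then disappear. We arrange that the disappearances never occur at almost nearest points.

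*Step 1: construction.* Consider finite words $\alpha$ in the letters $0,1,2,\dots$, with length $|\alpha|$. We define numbers $\tau_\alpha\ge0$ and $\ell_\alpha>0$, and functions $K_\alpha:Y\to\mathbb R$. Each $K_\alpha$ will be a maximum of finitely many affine functions with linear parts in $V\cap B_{Y^*}$, and hence 1-Lipschitz.

Put $\tau_\emptyset=0$, and let $K_\emptyset\in V$ have norm one. Suppose $\tau_\alpha$ and $K_\alpha$ are given. Apply Definition 3 to the span of the linear parts of $K_\alpha$, obtaining $c_\alpha$ and $(z_{\alpha,n})_{n\ge1}$. Choose
$$0<\ell_\alpha\le\frac{c_\alpha}{|\alpha|+1},\qquad\text{with }\ \ell_\alpha\le2^{-m-2}\ell_{\alpha'}\ \text{ if }\alpha=\alpha'm.\tag{3}$$
Define $\tau_{\alpha n}=\tau_\alpha+(1-2^{-n})\ell_\alpha$ for $n\ge0$, and
$$K_{\alpha0}=K_\alpha,\qquad K_{\alpha n}(y)=\max\{K_\alpha(y),\ 2\tau_\alpha+3\ell_\alpha-\langle z_{\alpha,n},y\rangle\}\quad(n\ge1).$$
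The *layer* of a nonempty word $\gamma=\alpha n$ is
$$L_\gamma=\{(t,y):\tau_\alpha\le t\le\tau_\gamma,\ K_\gamma(y)\le t+\tau_\gamma\}.$$
Let $\operatorname{gph}\Phi$ be the closure of the union of all layers.

Put $I_\alpha=[\tau_\alpha,\tau_\alpha+\ell_\alpha]$. By (3), the intervals $I_{\alpha0},I_{\alpha1},\dots$ are disjoint, lie in $[\tau_\alpha,\tau_\alpha+\ell_\alpha)$, and accumulate only at $\tau_\alpha+\ell_\alpha$. By induction, each $I_\beta$ is at positive distance from the union of the intervals of the other words of the same length. Appending zeros to $\gamma$ changes neither $\tau_\gamma$ nor $K_\gamma$. Consequently:

(i) the numbers $\tau_\gamma$ outside $I_\beta$ are bounded away from $I_\beta$;

(ii) if $\tau_\gamma\in I_\beta$, then $K_\gamma\ge K_\beta$, and $\tau_\gamma\in I_{\beta n}$ for some $n$.

*Step 2: the main claim.* Let $0<R:=\psi_p(t)<\infty$. We claim that there is $\varepsilon>0$ with the following property:
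$$\text{if }\|y-p\|\le R+\varepsilon,\text{ some neighborhood of }(t,y)\text{ meets no layer }L_\gamma\text{ with }\tau_\gamma<t+\varepsilon.\tag{4}$$
Since $\Phi(t)\ne\emptyset$, we have $t\in I_\emptyset$. The words $\alpha$ with $t\in I_\alpha$ form a chain.

Suppose first that the chain is finite, with last word $\alpha$. If $t\neq\tau_\alpha+\ell_\alpha$, then by (i) and (ii) some interval $(t-\varepsilon,t+\varepsilon)$ contains no $\tau_\gamma$, and (4) follows.

If $t=\tau_\alpha+\ell_\alpha$, choose $\varepsilon$ so that $[t,t+\varepsilon)$ contains no $\tau_\gamma$. Given $y$, take $n_0\ge1$ with $\langle z_{\alpha,n},y\rangle<\ell_\alpha/2$ for $n\ge n_0$. Let $(t',y')\in L_\gamma$, with $t'>\tau_{\alpha n_0}$ and $\tau_\gamma<t+\varepsilon$. Then $\tau_\gamma\in I_{\alpha n}$ for some $n\ge n_0$, so by (ii)
$$2\tau_\alpha+3\ell_\alpha-\langle z_{\alpha,n},y'\rangle\le K_\gamma(y')\le2\tau_\alpha+2\ell_\alpha .$$
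Hence $\langle z_{\alpha,n},y'\rangle\ge\ell_\alpha$ and $\|y'-y\|>\ell_\alpha/2$. This proves (4) for a finite chain.

Suppose now that the chain is infinite. By (3) it contains a word $\alpha$ with $3\ell_\alpha<c_\alpha R$. Let $\beta=\alpha m$ be the next word in the chain, and put
$$b=\tau_\beta+\ell_\beta,\qquad\kappa=t+\tau_\alpha+\ell_\alpha-2b,\qquad Q=\{y:K_\alpha(y)\le2b\}.$$
Since $t\ge\tau_\beta$, we have $\kappa\ge2^{-m}\ell_\alpha-2\ell_\beta>0$. We show that
$$\operatorname{dist}(p,Q)\ge R+\kappa.\tag{5}$$

Let $y\in Q$ and $\rho=\max\{\|y-p\|,R\}$. Apply Lemma 4 to $u=y-p$ and put $y_n=p+u_n$. Then $K_\alpha(y_n)=K_\alpha(y)\le2b$, and
$$\langle z_{\alpha,n},y_n\rangle=\langle z_{\alpha,n},p\rangle+c_\alpha\rho>3\ell_\alpha$$
for large $n$. Therefore $K_{\alpha n}(y_n)\le2b$. For large $n$ we also have $\tau_\alpha\le t\le\tau_{\alpha n}$, so $\Phi(t)$ contains the ball with center $y_n$ and radius $t+\tau_{\alpha n}-2b$. These radii tend to $\kappa$. As $R>0$, it follows that $R\le\rho-\kappa$. Thus $\|y-p\|=\rho\ge R+\kappa$, which is (5).

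By (i), choose $\varepsilon\in(0,\kappa)$ such that $|\tau_\gamma-t|<\varepsilon$ implies $\tau_\gamma\in I_\beta$. For such $\gamma$, every $(t',y')\in L_\gamma$ satisfies $K_\alpha(y')\le K_\gamma(y')\le2b$, so $y'\in Q$. The open set $(t-\varepsilon,\infty)\times(Y\setminus Q)$ therefore meets no layer with $\tau_\gamma<t+\varepsilon$. Together with (5), this proves (4).

*Step 3: proof of (a).* Put $\delta=\min\{\varepsilon/2,R\}$ and let $y\in\Pi_\delta(p;\Phi(t))$. Take an open neighborhood $N$ of $(t,y)$ as in (4), contained in $(-\infty,t+\varepsilon/2)\times Y$. Since $K_\gamma$ is 1-Lipschitz,
$$(t',y')\in N\cap L_\gamma\ \Longrightarrow\ (t'+s,y'+sw)\in L_\gamma\qquad(0\le s\le\delta,\ w\in B_Y).$$
By closure, the same implication holds with $\operatorname{gph}\Phi$ in place of $L_\gamma$.

Every $(1,w)$ with $w\in B_Y$ is thus a Clarke tangent vector at $(t,y)$. So $x^*\in D^*_c\Phi(t,y)(y^*)$ implies $x^*\le-\|y^*\|$. Taking $w=(p-y)/\|p-y\|$ gives $\psi_p(t+s)\le\|y-p\|-s$. The infimum over $y$ completes (a).

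*Step 4: proof of (b) and (c).* The graph is closed and lies over the compact interval $I_\emptyset$, so $A$ is closed. Moreover $0\in A\subset\{K_\emptyset\le2\ell_\emptyset\}\ne Y$. If $y\in\Phi(t)$ were a nearest point of $A$ to some $p\notin A$, then $t$ would minimize $\psi_p$, contrary to (a). For (c), take a boundary point $p_0$ of $A$ and any $t_0\in\Phi^{-1}(p_0)$. ∎

**Remark 7.** With $F(t,p)=\Phi(t)-p$, Theorem 6 contradicts Theorems 3, 7 and 9 and Corollary 11 of [1] in any space with property (O). In the proof of [1, Theorem 3], the point given by Ekeland's principle depends on a parameter that is chosen after $\delta$. That point therefore moves as $\delta\downarrow0$, whereas (C) concerns a fixed $x$. The argument does give the regularity estimate if one $\delta>0$ serves for all $x$.

**Theorem 8.** *Let $\varepsilon>0$.*

(a) *Every infinite-dimensional Banach space $(Y,\|\cdot\|)$ has a norm $\|\cdot\|'$ with property (O) such that $\|\cdot\|'\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|'$.*

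(b) *For $Y=\ell_2$, such a norm can be chosen strictly convex and uniformly smooth.*

(c) *If $1<q<\infty$ and the Banach space $E$ is not strictly convex, then $L_q([0,1];E)$ has property (O) in its usual norm.*

*Proof.* (a) By the Josefson–Nissenzweig theorem [16], $S_{Y^*}$ contains a weak\* null sequence $(f_n)$. For every finite-dimensional $M\subset Y^*$ we have $\liminf\operatorname{dist}(f_n,M)\ge1/2$. Indeed, suppose $\|f_n-v_n\|\le d$ along a subsequence, with $v_n\in M$. We may assume $v_n\to v$. Then $\|v\|\le d$ by weak\* lower semicontinuity, so $1\le2d$.

Passing inductively to a subsequence, we can therefore find $u_n\in3B_Y$, $n\ge1$, with
$$\langle f_n,u_n\rangle=1,\qquad\langle f_m,u_n\rangle=0\ \ (m<n),\qquad|\langle f_m,u_n\rangle|\le2^{-m}\ \ (m>n).$$
Let $U:\ell_1\to Y$ send the unit vector $\mathbf e_n$ to $u_n$, and put $Sa=(\langle f_m,Ua\rangle)_m$. Then $\|S-\mathrm{Id}\|\le1/2$ on $\ell_1$. The vectors $e_n=US^{-1}\mathbf e_n$ lie in $6B_Y$ and are biorthogonal to $(f_n)$.

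Split this system into infinitely many infinite rows $(e_{j,n},f_{j,n})_n$, $j\ge1$, and define
$$\|y^*\|'=\|y^*\|+\frac\varepsilon6\sum_{j\ge1}2^{-j}\sup_n|\langle y^*,e_{j,n}\rangle| .$$
This norm is weak\* l.s.c. and lies between $\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|$. It is thus dual to a norm on $Y$ with the stated bounds.

Let $V$ be the linear span of the $f_{j,n}$. A finite-dimensional $M\subset V$ lies in the span of the rows preceding some row $j$. With $z_n=f_{j,n}/(1+\varepsilon)$ and $v\in M$, biorthogonality gives
$$\|v+z_n\|'-\|v\|'=\|v+z_n\|-\|v\|+\frac{\varepsilon2^{-j}}{6(1+\varepsilon)}.$$
Since $\liminf\|v+z_n\|\ge\|v\|$, we obtain (2).

(b) On $\mathbb R\times\ell_2$ define
$$N(a,\xi)=\sup\Big\{ab+\langle\xi,w\rangle:\ \max\{|b|,\|w\|\}^2+b^2+\sum_n4^{-n}w_n^2\le2\Big\}.$$
This norm has a strictly convex dual norm, so it is Gâteaux differentiable off the origin. It is nondecreasing in $|a|$ and satisfies
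$$N(a,0)=|a|,\qquad N(a,\xi)\le|a|+2\|\xi\|,\qquad\liminf_nN(a,\lambda\mathbf e_n)\ge|a|+|\lambda|.$$
Write $\ell_2$ as an orthogonal sum of copies $H_j$ of $\ell_2$, with projections $P_j$, and put
$$\|y^*\|'=\|y^*\|+\frac\varepsilon3\sum_{j\ge1}2^{-j}N(\|y^*\|,P_jy^*).$$
This norm lies between $\|\cdot\|$ and $(1+\varepsilon)\|\cdot\|$ and is Gâteaux differentiable off the origin. It is uniformly convex, being the sum of a Hilbert norm and a continuous seminorm. Its predual norm is therefore strictly convex and uniformly smooth.

Let $V$ be the algebraic sum of the $H_j$. Take $v\in H_1+\dots+H_{j-1}$ and $z_n=\mathbf e_n/(1+\varepsilon)\in H_j$. Replacing $v$ by $v+z_n$ decreases no term of $\|\cdot\|'$. In the lower limit it increases the $j$th term by at least $\varepsilon2^{-j}/(3+3\varepsilon)$. This gives (2).

(c) Choose $u,w\in E$ with $w\ne0$ and $\|u\|=\|u\pm w\|=1$. Let $e^*\in S_{E^*}$ norm $u$, so that $\langle e^*,w\rangle=0$. Choose $k^*$ with $\langle k^*,u\rangle=0$ and $\langle k^*,w\rangle=1$. Testing on $u\pm w$ gives
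$$\|ae^*+bk^*\|\ge|a|+|b|.\tag{6}$$
Let $q'$ be the conjugate exponent, so that $L_{q'}(E^*)$ embeds isometrically in the dual of $L_q(E)$. Take distinct positive integers $N_{j,n}$, put $A_j=(2^{-j},2^{1-j}]$, and let $V$ be the span of the functions
$$f_{j,n}(s)=\cos(N_{j,n}s)\big(\mathbf 1_{(0,2^{-j}]}(s)\,e^*+\mathbf 1_{A_j}(s)\,k^*\big).$$
Each row is bounded and, by the Riemann–Lebesgue lemma, weak\* null.

Let $M\neq\{0\}$ be a finite-dimensional subspace of the span of the rows preceding row $j$. On $A_j$, every nonzero $v\in M$ equals $a_ve^*$ for a nonzero cosine polynomial $a_v$. By compactness,
$$c:=\tfrac12\min_{v\in S_M}\int_{A_j}|a_v|^{q'-1}>0 .$$
For $v\in S_M$ and $\mu>0$, (6) gives, on $A_j$,
$$\|v(s)+\mu f_{j,n}(s)\|^{q'}\ge|a_v(s)|^{q'}+q'\mu|a_v(s)|^{q'-1}\cos^2(N_{j,n}s).$$
Using weak\* lower semicontinuity on the complement of $A_j$, we get
$$\liminf_n\|v+\mu f_{j,n}\|^{q'}\ge1+q'\mu c.$$
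By convexity, $(\|v+\mu f_{j,n}\|-1)/\mu$ is nondecreasing in $\mu$. Letting $\mu\downarrow0$ therefore yields $\liminf_n\|v+\lambda f_{j,n}\|\ge1+\lambda c$ for every $\lambda>0$. By homogeneity, and by continuity at $v=0$, a small fixed multiple of $(f_{j,n})_n$ satisfies Definition 3. ∎

**Remark 9.** Theorems 6(b) and 8 give the negative answer to the question in [11, 12]. Konyagin's construction [10] also uses a sequence of ever closer pieces without cluster points, but it excludes nearest points only for an open set of points $p$. The tree in Theorem 6 excludes them for all outside points. Property (O) also holds in $c_0$, with $V$ the finitely supported sequences. It passes from an isometric quotient to the whole space, so it holds in $\ell_1$ and $L_1[0,1]$.

**Theorem 10.** *Let $Y_1,\dots,Y_k$ be reflexive Kadec–Klee spaces, and give $Y=Y_1\times\dots\times Y_k$ the norm $\|y\|=\max_i\|y_i\|$. Let $X$ be a Banach space, $\Phi:X\rightrightarrows Y$ closed, $(x_0,p_0)\in\operatorname{gph}\Phi$ and $r,\sigma>0$. Suppose that, whenever $(x,p)\in B(x_0,r)\times B(p_0,r)$, $0<\psi_p(x)<r$ and $y\in\Pi_0(p;\Phi(x))$, either (S) holds or*
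$$\|x^*\|\ge\sigma\quad\text{for all }y^*\in J_0(y-p),\ x^*\in D_c^*\Phi(x,y)(y^*).\tag{7}$$
*Then (1) holds for all $(x,p)$ such that*
$$\|x-x_0\|+\psi_p(x)/\sigma<r,\qquad\|p-p_0\|+\psi_p(x)<r.\tag{8}$$

*Proof.* Suppose that $(x_1,p_1)$ satisfies (8) but not (1).

*Step 1: an auxiliary norm.* For $1<q<\infty$ the norm $|y|=(\sum\|y_i\|^q)^{1/q}$ is Kadec–Klee, and $\|y\|\le|y|\le k^{1/q}\|y\|$. Let $\operatorname{dist}_q$ denote distance in this norm, and put $d=\operatorname{dist}_q(p_1,\Phi(x_1))$. Fix $q$ large and $\sigma_1<\sigma$ close to $\sigma$ so that
$$\|x_1-x_0\|+d/\sigma_1<r,\qquad\|p_1-p_0\|+d<r,\qquad\operatorname{dist}(x_1,\Phi^{-1}(p_1))>d/\sigma_1 .$$
Apply Lemma 1 to the l.s.c. envelope $\varphi$ of $\operatorname{dist}_q(p_1,\Phi(\cdot))$. We obtain $\bar x$ with $\|\bar x-x_1\|\le d/\sigma_1$, $\beta:=\varphi(\bar x)\le d$ and
$$|y-p_1|+\sigma_1\|x-\bar x\|\ge\beta\qquad((x,y)\in\operatorname{gph}\Phi).$$
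Here $\beta>0$, since otherwise closedness would give $p_1\in\Phi(\bar x)$.

Consider the problems $\mathcal P(h,p)$ with $Z=\operatorname{gph}\Phi$ and $g_0=\sigma_2\|\cdot-\bar x\|$, where $\sigma_1<\sigma_2<\sigma$. Then $m(0,p_1)=\beta$. Along every minimizing sequence of $\mathcal P(0,p_1)$ we have $x\to\bar x$ and $|y-p_1|\to\beta$. So $(0,p_1)$ has an open neighborhood $\mathcal U$ on which $\operatorname{Lip}(g_0+h)<\sigma$ and every minimizer $(x,y)$ of $\mathcal P(h,p)$ satisfies
$$\|x-x_0\|<r,\qquad|y-p|>\beta/2,\qquad\|p-p_0\|+|y-p|<r.\tag{9}$$

*Step 2: a maximal support.* Call $\{i:y_i\ne p_i\}$ the *support* of a minimizer. By Lemma 5 there are well-posed problems with $(h,p)\in\mathcal U$. Choose one of them, and a minimizer $(x,y)$ of it, so that the support $I$ has the largest possible cardinality.

Put $\tilde p=p+s(y-p)$, with $s\in(0,1)$ so small that $(h,\tilde p)\in\mathcal U$. Then $m(h,\tilde p)=m(h,p)-|\tilde p-p|$, and $(x,y)$ solves $\mathcal P(h,\tilde p)$. Every minimizing sequence for $\tilde p$ is minimizing for $p$, so $\mathcal P(h,\tilde p)$ is well posed. Each of its minimizers $(x',y')$ satisfies
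$$|y'-p|=|y'-\tilde p|+|\tilde p-p|.$$
By strict convexity of $\ell_q^k$, the nonzero vectors $(\|y'_i-\tilde p_i\|)_i$ and $(\|\tilde p_i-p_i\|)_i$ are proportional. Replacing $p$ by $\tilde p$, we may thus assume that *all* minimizers of $\mathcal P(h,p)$ have support $I$.

*Step 3: the other coordinates do not affect the value.* Minimizers of problems converging to $\mathcal P(h,p)$ form a minimizing sequence for it. By well-posedness, $(h,p)$ therefore has an open neighborhood $\mathcal V\subset\mathcal U$ on which every minimizer has support containing $I$. If $(h',p')\in\mathcal V$ and $\mathcal P(h',p')$ is well posed, the support equals $I$ by maximality.

Let $W=\{w\in Y:w_i=0\text{ for }i\in I\}$. For a minimizer $(x',y')$ of such a problem and $w\in W$, we have $|y'-p'-w|^q=|y'-p'|^q+|w|^q$. By (9),
$$m(h',p'+w)\le m(h',p')+(2/\beta)^{q-1}|w|^q .$$
By Lemma 5 and continuity of $m$, this holds for all $(h',p')\in\mathcal V$. Hence $w\mapsto m(h,p+w)$ is Hölder of order $q>1$ near the origin of $W$, and so is constant there. Thus there is $\rho>0$ with
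$$m(h,p+w)=m(h,p)\qquad(w\in W,\ \|w\|\le\rho).\tag{10}$$

*Step 4: return to the maximum norm.* Put $g=g_0+h$, $L=\operatorname{Lip}g<\sigma$, $a_i=\|y_i-p_i\|$ and $a=|y-p|$. Decrease $\rho$ so that $\rho\le a_i$ for $i\in I$. Define
$$\hat p_i=y_i+\rho(p_i-y_i)/a_i\ \ (i\in I),\qquad\hat p_i=p_i=y_i\ \ (i\notin I).$$
Then $\|y-\hat p\|=\rho<r$ and $\|\hat p-p_0\|<r$, by (9).

Suppose $(x',y')\in\operatorname{gph}\Phi$ and $\theta:=\rho-\|y'-\hat p\|>0$. Define $w\in W$ by $w_i=y_i'-p_i$ for $i\notin I$, so that $\|w\|\le\rho$. For $i\in I$,
$$\|y'_i-p_i\|\le(\rho-\theta)+(a_i-\rho)\le a_i(1-\theta/a).$$
Hence $|y'-p-w|\le a-\theta$. By (10), $g(x)+a\le g(x')+a-\theta$, so $\theta\le L\|x'-x\|$. We have proved
$$\|y'-\hat p\|+L\|x'-x\|\ge\|y-\hat p\|\qquad((x',y')\in\operatorname{gph}\Phi).$$
Thus $y\in\Pi_0(\hat p;\Phi(x))$ and $\psi_{\hat p}(x)=\rho$, and (S) fails at $(x,\hat p)$. Lemma 2 gives $y^*\in J_0(y-\hat p)$ and $x^*\in D_c^*\Phi(x,y)(y^*)$ with $\|x^*\|\le L$. So (7) fails as well, contrary to the hypothesis. ∎

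**Remark 11.** Condition (C) implies (7), so Theorem 10 establishes both criteria in these spaces. It needs neither the compactness assumption of [4] nor a hypothesis on the envelope as in [6, 7].

It is essential that $p$ varies, even in $\ell_2$ with its usual norm. Take a $C^1$ curve $u:(0,1]\to S_{\ell_2}$ with no cluster point as $s\downarrow0$. For $n\ge1$ put $\lambda_n=1/(n(n+1))$ and
$$f\big(\tfrac1{n+1}+\lambda_ns\big)=\lambda_n(1+s)u(s)\quad(0<s\le1),\qquad f(x)=0\quad(x\le0).$$
The graph of $f$ is closed. For $0<x\le1$, let $f'$ be the left derivative. The vector $-(1,f'(x))$ is Clarke tangent to the graph, and $\langle u(s),f'(x)\rangle=1$. Hence (C) and (S) hold at $p=0$ with $\sigma=1$. Yet $\operatorname{dist}(x,f^{-1}(0))=x$, while $\|f(x)\|\le4x^2$. Since $f$ is continuous at $0$, this also contradicts [1, Theorem 5].

**Corollary 12.** *The following statements hold for each of the criteria (C) and (S).*

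(a) *The criterion is valid for every equivalent norm on $Y$ if and only if $\dim Y<\infty$.*

(b) *If $Y$ is reflexive and infinite-dimensional, both the norms for which it is valid and those for which it fails are dense among the equivalent norms.*

(c) *It fails in a strictly convex, uniformly smooth space isomorphic to $\ell_2$. It is valid in $\ell_2\times\ell_2$ with the maximum norm, which is not Kadec–Klee.*

(d) *For $1<q<\infty$ and $\dim E<\infty$, it is valid in $L_q([0,1];E)$ if and only if $E$ is strictly convex.*

*Proof.* All the failures follow from Theorems 6 and 8. The positive statements follow from Theorem 10, as follows.

Finite-dimensional norms are Kadec–Klee, which gives (a). A reflexive space has an equivalent Kadec–Klee norm $|\cdot|$ by Troyanski's theorem [15], and $\|\cdot\|+\varepsilon|\cdot|$ is then Kadec–Klee for every $\varepsilon>0$. This gives (b). In (c), the sequence $(\mathbf e_1,\mathbf e_n)$ shows that the Kadec–Klee property fails. In (d), a strictly convex $E$ of finite dimension is uniformly convex, and then so is $L_q([0,1];E)$, by Day's theorem [17]. ∎

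**Remark 13.** Metric regularity is unaffected by equivalent renorming, but the validity of these criteria is affected. They hold in $L_2([0,1];\mathbb R^2)$ when the plane is Euclidean, and fail when it has the maximum norm. We have not proved that property (O) is necessary for failure, and we do not obtain a geometric description of all norms for which the criteria are valid.
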